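# Coloring dense random graphs with many maximum stable sets: a Gaussian limit law for the chromatic number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distribution of the chromatic number of the random graph $G(n,p)$ for fixed $0<p\le 1-e^{-2}$, a range which includes $p=1/2$. We assume that the expected number $\mu=n^\theta$ of stable sets of the maximum size $\alpha$ satisfies $1/2+\varepsilon\le\theta\le1-\varepsilon$. This holds for a set of integers $n$ of logarithmic density $1/2-2\varepsilon$. Under this assumption we show that, with high probability, the chromatic number is an affine function of the number of stable sets of size $\alpha$, up to an error polynomially smaller than its fluctuations. It is therefore asymptotically normal, on the scale $(1-\theta)\sqrt\mu/\alpha$. In this range of $n$, this proves conjectures of Heckel and Riordan on the limit law, on its source and on its exact scale.

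**Keywords:** Graph coloring, stable sets, random graphs, central limit theorem

## 1 Introduction

The *chromatic number* $\chi(G)$ is the least number of stable sets into which the vertices of $G$ can be partitioned. It is the optimal value of an integer program with one column per stable set, which is the basis of the algorithm of Mehrotra and Trick [MT96]. Hansen, Labbé and Schindl [HLS05] compare covering and packing versions of this program and test them on random graphs of density $0.3$, $0.5$ and $0.7$. We ask how the optimal value of such an instance is distributed, and which columns are responsible for its variation.

For fixed $p$, the asymptotic value of $\chi(G(n,p))$ was found by Bollobás [Bol88] and refined in [Hec18]. Shamir and Spencer [SS87] showed that the fluctuations are at most of order $\sqrt n$. Heckel [Hec21], and then Heckel and Riordan [HR23], proved that they are polynomially large for infinitely many $n$. For $p\le1-e^{-2}$, Conjectures 13–15 of [HR23] predict that $\chi$ is asymptotically normal, that it is governed by the number of stable sets of a single size, and that its fluctuations have a specified scale.

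For $p=1/2$ and most $n$, Heckel and Panagiotou [HP23] determine within $O(n^{0.99})$ the number of colors needed when maximum stable sets are forbidden. Morris and Riordan [MR25] study the distribution of the large stable sets with the same questions in mind. Yan [Yan24, Yan26] obtains Gaussian limits when $p$ tends to 1 so quickly that the stability number stays bounded. To our knowledge, no limit law was known for any fixed $p\le1-e^{-2}$.

We prove Conjectures 13, 14 and 15(i) of [HR23] for all these $p$, provided that the expected number of maximum stable sets lies between $n^{1/2+\varepsilon}$ and $n^{1-\varepsilon}$. The other values of $n$ are not treated.

Several earlier ideas enter the proof. The use of class size profiles, a condition on partial colorings, and a division of the second moment into ranges of overlap follow [Hec18, HP23]. Conditioning on a subgraph count to reduce a second moment goes back at least to [Jan94]. Combining a weak second moment bound with concentration is an idea of Frieze [Fri90], and the version we use, in which the overlap controls a Lipschitz constant, comes from spin glass theory [Tal03]. Proposition 1 is close in spirit to partial rejection sampling [GJL19].

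In Section 2, we state the theorem and fix notations. In Section 3, we separate the maximum stable sets from the rest of the graph. Section 4 uses the expected number of colorings to predict $\chi$. Pairs of colorings are studied in Section 5. In Section 6, we account for the stable sets of the next size and obtain sharp estimates for the number of colorings. The theorem is proved in Section 7, and Section 8 concludes.

## 2 Notations and main result

Fix $0<p\le1-e^{-2}$ and $0<\varepsilon<1/4$. Put $q=1-p$, $b=1/q$ and $c=2/\ln b$, so that $c\ge1$. The vertex set is $V=\{1,\dots,n\}$, and
$$\mu_s=\binom ns q^{\binom s2}$$
is the expected number of stable sets of size $s$ in $G(n,p)$. Throughout, $n$ tends to infinity along integers for which there is an $\alpha$ with
$$\mu:=\mu_\alpha=n^\theta,\qquad \tfrac12+\varepsilon\le\theta\le1-\varepsilon. \tag{1}$$
We write *whp* for "with probability tending to 1". It is standard that $\alpha$ is whp the stability number, and that $\alpha+\theta=2\log_bn-2\log_b\log_bn+2\log_b(e/2)+1+o(1)$; see [HR23]. In particular, the integers satisfying (1) have logarithmic density $1/2-2\varepsilon$.

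**Theorem 1** *Let $0<p\le1-e^{-2}$ be fixed, assume (1), and let $X$ be the number of stable sets of size $\alpha$ in $G=G(n,p)$. There are deterministic numbers $f=f(n)$ and $\kappa=(1+o(1))(1-\theta)/\alpha$ such that whp*
$$|\chi(G)-f+\kappa(X-\mu)|\le n^{-\varepsilon/3}\sqrt\mu .$$
*Moreover, with $\mathcal N$ a standard normal variable,*
$$\left(\frac{\chi(G)-f}{(1-\theta)\sqrt\mu/\alpha},\ \frac{\mu-X}{\sqrt\mu}\right)\longrightarrow(\mathcal N,\mathcal N)\quad\text{in distribution.}$$

The numbers $f$ and $\kappa$ are defined in (10) below.

Put $a=\alpha-1$ and $D=n^{1/4+\varepsilon/10}$. We write $(m)_s$ for the falling factorial. We have $a\sim c\ln n$ and $q^a=n^{-2+o(1)}$. Hence $\mu_s/\mu_{s-1}=n^{1-2s/a+o(1)}$ uniformly for $1\le s\le\alpha$, and
$$\mu_s=n^{s(1-s/a)+o(s)},\qquad \mu_{a-i}=n^{1+\theta+i(1-i/a)+o(i+1)}. \tag{2}$$
Let $\tau_s=\binom\alpha s^2/\mu_s$. Using the first estimate for $s\le a/2$ and the second for $s>a/2$, we get
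$$\sum_{s=2}^{a-1}\tau_s=n^{-2+o(1)},\qquad\tau_a=n^{-1-\theta+o(1)}. \tag{3}$$
For $u\in\{a,\alpha\}$, let $\Delta_u$ be the expected number of ordered pairs of distinct stable $u$-sets with at least two common vertices. Then $\Delta_u\le\mu_u^2\sum_{s=2}^{u-1}\tau_s$, so
$$\Delta_\alpha=o(1),\qquad\Delta_a\le\mu_a\,n^{\theta-1+o(1)}. \tag{4}$$

For a family $\sigma$ of subsets of $V$, let $F(\sigma)$ be the set of pairs contained in one of its members. From now on, a *partition* is a partition of a subset of $V$ into classes of size at most $a$. Its *profile* $(k_u)$ records the number of classes of each size $u$. The *deficiency* of a set $C$ is $i(C)=a-|C|$. An edge is *monochromatic* if it belongs to $F(\sigma)$, and $\sigma$ is *proper* if there is no such edge. Inside a probability, $\sigma$ stands for the event that $\sigma$ is proper in $G(n,p)$.

Besides the inequalities of Harris, Hoeffding and Efron–Stein [BLM13], we use the following two results.

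*Janson's inequalities* [JLR00, Theorem 2.18 and proof of Theorem 2.14]. Let $N$ count the stable sets in a fixed family of subsets of $V$. Let $\Delta$ be the expected number of ordered pairs of distinct such stable sets having a common pair of vertices. Then, for $t\ge0$,
$$\mathbb P(N=0)\le e^{-\mathbb EN+\Delta/2},\qquad \ln\mathbb Ee^{-tN}\le-t\,\mathbb EN+\tfrac{t^2}2(\mathbb EN+\Delta).$$

*Talagrand's inequality* [BLM13, Chapter 7]. A convex or concave function of independent $[0,1]$-valued variables, with Euclidean Lipschitz constant $\Lambda$, differs from its median by more than $t$ with probability at most $4e^{-t^2/(4\Lambda^2)}$.

## 3 The stable sets of maximum size

Let $H$ be $G(n,p)$ conditioned on having no stable $\alpha$-set. Independently of $H$, let $\mathcal K$ contain each $\alpha$-subset of $V$ independently with probability $\pi=q^{\binom\alpha2}$. We denote by $H-\mathcal K$ the graph obtained from $H$ by deleting the edges in $F(\mathcal K)$.

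**Proposition 1** *The pair $(H-\mathcal K,\mathcal K)$ is at total variation distance $o(1)$ from the pair formed by $G(n,p)$ and its family of stable $\alpha$-sets.*

**Proof.** By (4), whp any two stable $\alpha$-sets of $G=G(n,p)$ share at most one vertex. Let $g$ be a graph with this property, and let $\mathcal K_g$ be its family of stable $\alpha$-sets, with $j$ members. Then $\mathbb P(G-\mathcal K_g=g)=\pi^{-j}\mathbb P(G=g)$. Given this event, $G$ has no stable $\alpha$-set with probability $(1-\pi)^j$. Since $\mathbb P(\mathcal K=\mathcal K_g)=\pi^j(1-\pi)^{\binom n\alpha-j}$,
$$\mathbb P(H-\mathcal K=g,\ \mathcal K=\mathcal K_g)=\mathbb P(G=g)\,\frac{(1-\pi)^{\binom n\alpha}}{\mathbb P(X=0)}.$$
The numerator is $e^{-\mu-o(1)}$, and the denominator is at most $e^{-\mu+o(1)}$ by Janson's inequality. ■

The *components* of $\mathcal K$ are those of its vertex–member incidence graph. A *matching* is a subfamily of pairwise disjoint members. For a number $1\le z\le n$, put
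$$W=\sum_Mz^{|M|},\qquad J=\frac1W\sum_M|M|z^{|M|},$$
where $M$ runs over the matchings of $\mathcal K$.

**Lemma 1** *Whp the incidence graph of $\mathcal K$ is a forest in which every component has at most $C_0=\lceil1/\varepsilon\rceil$ members. Moreover,*
$$\operatorname{Var}\big(\ln W-|\mathcal K|\ln(1+z)\big)\le\mu\, n^{-\varepsilon+o(1)},\qquad\operatorname{Var}J=O(\mu).$$

**Proof.** The expected number of members meeting a given $\alpha$-set is at most $\zeta=\alpha^2\mu/n\le n^{-\varepsilon+o(1)}$. So the expected number of connected subfamilies with $C_0+1$ members is $O(\mu\zeta^{C_0})=o(1)$. For $2\le j\le C_0$, the expected number of cycles through $j$ members is $O(\zeta^j)=o(1)$.

By the Efron–Stein inequality and symmetry, each variance is at most $\mu$ times the expected squared change caused by inserting a fixed $\alpha$-set $S$. The insertion multiplies $W$ by a factor in $[1,1+z]$. This factor is $1+z$ unless $S$ meets another member, which has probability at most $\zeta$. This gives the first bound.

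The quantity $J$ is additive over components, so it changes by at most the number of members of the component of $S$. This number is dominated by the size of a branching process with binomial offspring of mean at most $\zeta$. It therefore has bounded second moment. ■

## 4 The expected number of colorings

We view a coloring as a matching of $\alpha$-sets together with a partition of the remaining vertices.

### 4.1 A prediction for the chromatic number

For $r>0$, let $\xi_r$ take the value $i\in\{0,1,\dots\}$ with probability proportional to $r^iq^{\binom i2}$. Its mean increases continuously from $0$ to $\infty$ with $r$. Choose constants $r_1<r_2$ with $\mathbb E\xi_{r_1}=\varepsilon/2$ and $\mathbb E\xi_{r_2}=c$.

Let $w_u=q^{\binom u2}/u!$. To each real pair $(r,j_0)\in[r_1,r_2]\times[0,\mu]$ we associate
$$n_0=n-\alpha j_0,\qquad x=ab^{a-1}/r,\qquad\bar k_u=e^{-\beta}x^uw_u\quad(1\le u\le a),\qquad\bar k=\sum_u\bar k_u,$$
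where $\beta$ is determined by $\sum_uu\bar k_u=n_0$. Then
$$\bar k_{a-i}/\bar k_a=r^iq^{\binom i2}(a)_i/a^i. \tag{5}$$
Thus $\bar k\sim n/a$, and $\bar k_a$ and $\bar k_{a-1}$ have order $n/a$. Define also
$$z=e^{-\beta}(x/n_0)^\alpha,\qquad\lambda=\bar k_a/\mu_a,\qquad L=\lambda\bar k_a=\lambda^2\mu_a .$$
We have $e^{-\beta}x^\alpha w_\alpha=\Theta(\bar k_a)$, $n_0^\alpha w_\alpha\sim\mu$ and $x/n_0=n^{1+o(1)}$. Therefore
$$z=n^{1-\theta+o(1)},\qquad\beta\sim\alpha\ln n,\qquad\lambda=n^{-\theta+o(1)},\qquad L=n^{1-\theta+o(1)}. \tag{6}$$
Since $\theta\ge1/2+\varepsilon$, it follows that $L=o(\sqrt n)$ and $\lambda\sqrt n=o(1)$. From now on, $W$ and $J$ are taken with this value of $z$.

Put $\Phi(m,k)=m\ln(m/(ex))+\beta k+\bar k$. Consider a fixed set of $m$ vertices and a profile $(k_u)$ with $k$ classes. By Stirling's formula, the expected number of proper partitions of this set with this profile is
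$$m!\prod_u\frac{w_u^{k_u}}{k_u!}=e^{\Phi(m,k)+O(\ln n)}\prod_u\frac{e^{-\bar k_u}\bar k_u^{k_u}}{k_u!}. \tag{7}$$

**Lemma 2** *For large $n$, the pair $(r,j_0)$ can be chosen so that*
$$j_0=\mathbb EJ,\qquad\Phi(n_0,\bar k)=j_0\ln z-\mathbb E\ln W+L/2. \tag{8}$$
*For such a choice,*
$$\theta+\mathbb E\xi_r=c+o(1). \tag{9}$$

**Proof.** We have $n_0^uw_u\sim\mu_u$ uniformly for $u\le a$. By (2) and (5), uniformly on the rectangle,
$$\Phi(n_0,\bar k)=\sum_u\bar k_u\ln\frac{e^{1-u}n_0^uw_u}{\bar k_u}=\frac nc\big(\theta+\mathbb E\xi_r-c+o(1)\big).$$
The right hand side of the second equation in (8) is $o(n)$. So the difference of its two sides is negative for $r=r_1$ and positive for $r=r_2$. Also $0\le\mathbb EJ\le\mu$, so $j_0-\mathbb EJ$ is nonpositive for $j_0=0$ and nonnegative for $j_0=\mu$. Both differences are continuous, and the Poincaré–Miranda theorem gives a common zero. The displayed estimate then gives (9). ■

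Fix a solution of (8), and define
$$f=j_0+\bar k,\qquad\kappa=\frac{\ln(1+z)}\beta,\qquad\chi^*=f-\frac{\ln W-\mathbb E\ln W}\beta. \tag{10}$$
The number $\chi^*$ depends only on $\mathcal K$. It is our prediction for $\chi(H-\mathcal K)$. Expanding $\Phi$ at $(n_0,\bar k)$ and using (8), we obtain, for $0\le j\le2\mu$ and any $K$,
$$\Phi(n-\alpha j,K-j)=\beta(K-\chi^*)+\ln\frac{z^j}W+\frac L2+O\Big(\frac{\alpha^2(j-j_0)^2}n\Big). \tag{11}$$

Call $\mathcal K$ *good* if it has the forest structure of Lemma 1 and satisfies
$$|\mathcal K|\le2\mu,\qquad|J-j_0|\le\sqrt\mu\ln n,\qquad|\ln W-\mathbb E\ln W|\le\sqrt\mu\ln^2n.$$
By Lemma 1, $\mathcal K$ is whp good. All estimates below are uniform over good families.

Let $\mathcal K$ be good, and choose a matching $M$ with probability $z^{|M|}/W$. Then $|M|$ is a sum of at most $2\mu$ independent variables in $[0,C_0]$. Hoeffding's inequality gives
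$$\mathbb P\big(\big||M|-J\big|\ge t\big)\le2e^{-t^2/(C_0^2\mu)}. \tag{12}$$

### 4.2 The limit profile

It suffices to prove Theorem 1 along subsequences on which $\theta$ and $r$ converge, and we assume that they do. In this subsection the two letters denote the limits. With $\xi=\xi_r$, we then have $\theta+\mathbb E\xi=c$.

For $0\le\gamma\le1$, let $\Gamma(\gamma)$ be the integral over $[0,\gamma]$ of the quantile function of $\theta+\xi$, and let
$$\varphi(\gamma)=-\int_0^\gamma\ln(1-y)\,dy=\gamma+(1-\gamma)\ln(1-\gamma).$$
Notice that $\varphi(\gamma)\le\gamma^2$. The next lemma will exclude pairs of colorings which share an intermediate proportion of their classes.

**Lemma 3** *We have $\Gamma(\gamma)>c\,\varphi(\gamma)$ for $0<\gamma<1$, with equality at $0$ and $1$.*

**Proof.** The equalities are immediate. Put
$$s_j=\mathbb P(\xi\ge j),\qquad h_j=\mathbb P(\xi=j\mid\xi\ge j),\qquad d_j=\mathbb E[\xi\mid\xi\ge j].$$
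The function $\Gamma-c\varphi$ is strictly concave between consecutive points $1-s_j$. So it suffices to prove that it is positive at these points for $j\ge1$. As $\Gamma(1-s_j)=c-s_j(\theta+d_j)$ and $\theta+d_0=c$, this amounts to $d_j-d_0<-c\ln s_j$.

We have $d_{j+1}-d_j=h_j(d_{j+1}-j)$ and $s_{j+1}/s_j=1-h_j$. With $\psi(y)=-\ln(1-y)/y$, it is therefore enough to show that $d_{j+1}-j<c\,\psi(h_j)$ for all $j\ge0$. The ratios $\mathbb P(\xi=i+1)/\mathbb P(\xi=i)=rq^i$ decrease. Hence $h_j$ increases, $d_{j+1}-j$ decreases, and $d_1\le1/h_1$. Since $\psi$ increases, only the case $j=0$ remains.

Write $h=h_0$ and suppose that $d_1\ge c\,\psi(h)$. By Jensen's inequality,
$$r=\sum_{i\ge1}\mathbb P(\xi=i)\,b^{i-1}\ge s_1b^{d_1-1}.$$
Since $h_1=rh/s_1$, we deduce
$$c\,h\,\psi(h)\le hd_1\le s_1/r\le b^{1-d_1}\le b\,e^{-2\psi(h)}<1,$$
where we used $b\le e^2$ and $\psi(h)>1$. Consequently,
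$$\theta=c-(1-h)d_1\le c\big(1-(1-h)\psi(h)\big)=c\sum_{j\ge1}\frac{h^j}{j(j+1)}\le\frac{c\,h\,\psi(h)}2<\frac12 .$$
This contradicts (1). ■

### 4.3 A family of candidate partitions

Fix a good $\mathcal K$. By (12), there is an integer $j$ with $|j-j_0|\le2\sqrt\mu\ln n$ such that the number $N_j$ of matchings of size $j$ satisfies $N_jz^j\ge W/n$. Put
$$m=n-\alpha j,\qquad k=\lceil\chi^*+D\rceil-j .$$
Both $|m-n_0|$ and $|k-\bar k|$ are at most $n^{\theta/2+o(1)}$.

Let $k_u=\lfloor\bar k_u\rfloor$ for $u\le a-2$, and determine $k_{a-1}$ and $k_a$ from $\sum k_u=k$ and $\sum uk_u=m$. These two numbers are integers within $n^{\theta/2+o(1)}$ of $\bar k_{a-1}$ and $\bar k_a$. By (5) and (6), this profile has the following properties.

1. We have $k\sim n/a$, $k_a=\bar k_a+O(\sqrt n)$ and $\lambda k_a=L+o(1)$. Every class has size $(1-o(1))a$.
2. The deficiency of a uniformly chosen class converges in distribution to $\xi$, and each of its exponential moments is bounded.

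Let $\Omega$ be the set of all partitions with this profile of the sets $V\setminus\bigcup M$, where $M$ is a matching of size $j$. No member of $\mathcal K$ is covered by other members, since it meets fewer than $C_0$ of them, each in one vertex. So an element of $\Omega$ determines its matching.

Let $E_0$ be the expected number of proper elements of $\Omega$ in $G(n,p)$. Each Poisson probability in (7) is at least $1/n$. So (11) gives
$$\ln E_0\ge\beta D+L/2-O(\ln^2n)\ge L/2+3D. \tag{13}$$

## 5 The overlap of two colorings

Fix $\sigma\in\Omega$. For $\sigma'\in\Omega$, a *block* is an intersection of a class of $\sigma$ with a class of $\sigma'$ that has at least two vertices. Let $v=v(\sigma,\sigma')$ be the number of vertices in blocks. Let $\ell$ be the number of classes of $\sigma$ which are not classes of $\sigma'$.

### 5.1 Partitions which are close to each other

**Lemma 4** *There is a constant $\delta>0$ such that*
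$$\sum_{\sigma':\,\ell\le\delta k}\mathbb P(\sigma'\mid\sigma)\le\exp(n^{1/5+o(1)}).$$

**Proof.** There are at most $\exp(n^{1/5+o(1)})$ partitions with $\ell<n^{1/5}$. Fix $n^{1/5}\le\ell\le\delta k$ and put $t=k/\ell$, so that $1/\delta\le t\le n^{0.8}$. Choose the $\ell$ *old* classes, those of $\sigma\setminus\sigma'$, in at most $(et)^\ell$ ways, and let $A$ be their union. The $\ell$ classes of $\sigma'\setminus\sigma$ are called *new*. Give a new class the weight $q^N$, where $N$ is the number of its pairs outside $F(\sigma)$. Then $\mathbb P(\sigma'\mid\sigma)$ is the product of these weights.

A new class is *anchored* if it has more than $0.95a$ vertices in one old class, its *anchor*, and it is *fresh* otherwise. Different classes have different anchors. So the number $g$ of fresh classes equals the number of old classes which are not anchors. Let $I'$ and $I$ be the total deficiencies of these two groups, respectively. In passing from the anchors to the anchored classes, let $d^-$ vertices be dropped and $d^+$ be added in total. The two profiles agree, so
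$$d^--d^+=I-I'\le I. \tag{14}$$
By property 2 and Jensen's inequality, any $g$ classes of the profile have mean deficiency at most $0.0005\ln(O(k/g))$. Also $g\ln(\ell/g)\le\ell$. For small $\delta$, this yields
$$I,\ I'\le0.001\,(g\ln t+\ell). \tag{15}$$

*Location of the new classes.* Let $M$ and $M'$ be the matchings of $\sigma$ and $\sigma'$. Every vertex covered by $M'$ but not by $M$ lies in $A$, and there are at most $d^-+ag$ such vertices. Hence, within the components of $\mathcal K$ that avoid $A$, the matching $M'$ is contained in $M$. Let $h$ be the number of members of $M\setminus M'$ in these components. The two matchings cover equally many vertices, so $h\le\ell$ and $h\le d^-/\alpha+g$.

Let $A^*$ be the union of $A$, the components meeting $A$, and these $h$ members. All new classes lie in $A^*$. The $h$ members can be chosen in at most $n^h$ ways. We may therefore regard $A^*$ as fixed, at the cost of a factor $(\ell+1)n^{d^-/\alpha+g}$. Moreover,
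$$|A^*|\le3n/t+\min\{O(\alpha n/t),\,2\alpha\mu\}.$$
Thus $|A^*|\le n^{1+o(1)}/t$. Distinguishing $t\ge\alpha^2$ from $t<\alpha^2$, we also get $|A^*|=O(n/\sqrt t)$. So $|A^*|\le nt^{-0.03}$ for small $\delta$.

*Anchored classes.* Put $y=tn^{0.02}\le n$. By (14), we may multiply the weight of $\sigma'$ by $n^Iy^{d^+-d^-}\ge1$. Counting choices and weights together, a dropped vertex now contributes at most $an^{1/\alpha}/y$. An added vertex contributes at most $y|A^*|q^{0.95a}\le n^{-0.88+o(1)}$. An anchored class differs from its anchor. Summing two geometric series, we find that each anchor contributes at most $n^{-0.02+o(1)}/t$.

*Fresh classes.* Split a fresh class of size $u=a-i$ according to $\sigma$, treating uncovered vertices as singletons. A part of size $s\le0.95a$ increases the weight $q^{\binom u2}$ by the factor $b^{\binom s2}\le n^{(0.95+o(1))(s-1)}$. Choose one representative in each of the $l$ parts, and then each remaining vertex in at most $a^2$ ways. The total weight of the possible fresh classes of size $u$ is thus at most
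$$q^{\binom u2}\sum_{l=1}^u\frac{|A^*|^l}{l!}\,n^{0.96(u-l)}\le a\,w_u\max\{|A^*|,n^{0.97}\}^u\le a\,w_un^ut^{-0.03u}\le n^{3+2i-0.02\ln t}.$$

There are at most $2^\ell$ choices of anchors and $a^g$ choices for the sizes of the fresh classes. Using (15) to bound $I+2I'$, the total contribution of our value of $\ell$ is at most
$$(2et)^\ell(\ell+1)\,n^{0.003\ell}\,\max_g\Big(\frac{n^{-0.02+o(1)}}t\Big)^{\ell-g}\big(n^{5-0.017\ln t}\big)^g.$$
For small $\delta$ and large $n$, we have $n^{5-0.017\ln t}\le n^{-0.02}/t$. The contribution is then at most $n^{-0.01\ell}$, and the sum over $\ell$ is $o(1)$. ■

### 5.2 All overlaps

**Proposition 2** *There is a constant $\delta_0>0$ such that, for every $\sigma\in\Omega$,*
$$\sum_{\sigma':\,v\le\sqrt n}\mathbb P(\sigma'\mid\sigma)\le E_0\exp(L+n^{o(1)}),$$
$$\sum_{\sigma':\,v>\sqrt n}\mathbb P(\sigma'\mid\sigma)\le E_0e^{-\delta_0\sqrt n}+\exp(n^{1/5+o(1)}).$$

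**Proof.** Choose $\sigma'$ uniformly in $\Omega$. Each sum, divided by $E_0$, is the expectation of $\prod_Bb^{\binom{|B|}2}$ on the corresponding event, where $B$ runs over the blocks.

Condition on the ground set of $\sigma'$, and generate $\sigma'$ by a uniform bijection from this set to $m$ positions, grouped according to the profile. A prescribed family of disjoint blocks with $v$ vertices occurs with probability at most
$$\frac1{(m)_v}\prod_B\sum_uk_u(u)_{|B|}.$$
We have $m^v/(m)_v\le e^{m\varphi(v/m)}$, and there are $\sum_uk_u\binom us$ candidate blocks of size $s$. So the partitions with $\nu_s$ blocks of each size $s$ contribute at most
$$e^{m\varphi(v/m)}\prod_{s=2}^a\frac{T_s^{\nu_s}}{\nu_s!},\qquad\text{where }\ T_s=\frac{(n/m)^s}{\mu_s}\Big(\sum_uk_u\binom us\Big)^2. \tag{16}$$
Since $(n/m)^a\le1+n^{\theta-1+o(1)}$, we have $T_a\le L+n^{o(1)}$ and $T_s\le n^2\tau_s$. By (3), $\sum_sT_s\le L+n^{o(1)}$. Put $\delta_1=\varepsilon/(4c)$.

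*Case 1: $v\le\sqrt n$.* Here $m\varphi(v/m)\le2$. Summing (16) proves the first assertion.

*Case 2: $\sqrt n<v\le\delta_1m$.* Here $m\varphi(v/m)\le\delta_1v\le2\delta_1v-\delta_1\sqrt n$. The sum of (16) is at most
$$\exp\Big(-\delta_1\sqrt n+e^{2\delta_1a}\sum_sT_s\Big)\le e^{-\delta_1\sqrt n/2},$$
because $e^{2\delta_1a}=n^{\varepsilon/2+o(1)}$ and $L\le n^{1/2-\varepsilon+o(1)}$.

*Case 3: $v>\delta_1m$ and $\ell>\delta k$.* There are $e^{o(n)}$ vectors $(\nu_s)$. It suffices to show that (16) is exponentially small in $n$, uniformly over the vectors arising in this case. The inequality $1/\nu!\le e^NN^{-\nu}$, with $N=n/a^2$, bounds (16) by
$$e^{m\varphi(v/m)+o(n)}\prod_s(a^2n\tau_s)^{\nu_s}.$$

Let $R\ge1$ be a constant. Call a block *large* if its deficiency is at most $8cR$, and *small* otherwise. By (2), a large block $B$ contributes the factor $n^{-\theta-i(B)+o(1)}$. A small block of size $s$ contributes at most $n^{-s/7}$ if $s\le a/2$, and at most $n^{-8cR/3}$ otherwise. Both bounds are at most $e^{-2Rs}$.

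Suppose that there are $\gamma k$ large blocks, and $v'$ vertices in small blocks. Large blocks lie in distinct classes, so $\gamma\le1$. Since $\int_0^1\max\{\varphi'-R,0\}=e^{-R}$,
$$m\varphi(v/m)\le n\varphi(\gamma)+Rv'+ne^{-R}+o(n).$$
Put $Q=\frac1k\sum_{B\text{ large}}(\theta+i(B))$. As $k\ln n\sim n/c$, the logarithm of (16) is at most
$$-\frac nc\big(Q-c\varphi(\gamma)\big)-Rv'+ne^{-R}+o(n). \tag{17}$$
The deficiency of a block is at least that of its class. So property 2 and Lemma 3 give $Q\ge\Gamma(\gamma)-o(1)\ge c\varphi(\gamma)-o(1)$. There are three possibilities.

- If $\gamma<\delta_1/2$, then $v'\ge\delta_1n/3$.
- If $\delta_1/2\le\gamma\le1-\delta/2$, then $\Gamma(\gamma)-c\varphi(\gamma)$ is at least a positive constant, by Lemma 3.
- If $\gamma>1-\delta/2$, then at least $\delta k/2$ large blocks are not common classes. In one of the two partitions, at least $\delta k/4$ of them are proper subsets of their classes. Hence $Q\ge\Gamma(\gamma)+\delta/4-o(1)$.

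In each situation, the first two terms of (17) sum to at most $-\delta_2n$, with $\delta_2>0$ independent of $R$. Taking $R$ large settles this case.

The remaining partitions are covered by Lemma 4. ■

## 6 The number of colorings

The factor $e^L$ in Proposition 2 comes from the number $Y$ of stable $a$-sets of $G(n,p)$. We now remove it by controlling $Y$. Put $\tilde Y=\lambda(Y-\mu_a)$. By (4), $\operatorname{Var}\tilde Y\le2L$, so $\tilde Y\le D$ whp.

Let $F$ be a set of pairs in which each vertex occurs at most $2a$ times, and let $Y_F$ count the stable $a$-sets containing no pair of $F$. This variable is independent of the edges in $F$, and $\mathbb EY_F\ge(1-n^{-1+o(1)})\mu_a$. Janson's inequality, (4) and (6) give
$$\mathbb E\,e^{-\omega\lambda(Y_F-\mu_a)}\le\exp(\omega^2L/2+n^{o(1)})\qquad(0\le\omega\le2). \tag{18}$$

### 6.1 Many almost proper partitions

**Lemma 5** *There is a number $y_0$ such that $\rho=\mathbb P(\tilde Y=y_0\mid\sigma)$, which is the same for all $\sigma\in\Omega$, has the following properties:*

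1. *$\rho\ge\exp(-L/2-D-n^{o(1)})$;*
2. *$\mathbb P(\tilde Y=y_0\mid\sigma,\sigma')\le\rho\exp(n^{o(1)})$ for all $\sigma,\sigma'\in\Omega$;*
3. *$\mathbb P(\tilde Y=y_0\mid\sigma,\sigma')\le\rho^2\exp(-L+n^{o(1)})$ if $v(\sigma,\sigma')\le\sqrt n$.*

**Proof.** Take $F=F(\sigma)\cup F(\sigma')$. If both partitions are proper, then $Y\ge k_a+Y_F$. If moreover $v\le\sqrt n$, then $Y\ge2k_a-\sqrt n+Y_F$. By (18),
$$\mathbb E[e^{-\omega\tilde Y}\mid\sigma,\sigma']\le\exp\big((\omega^2/2-\omega)L+n^{o(1)}\big), \tag{19}$$
$$\mathbb E[e^{-2\tilde Y}\mid\sigma,\sigma']\le\exp(-2L+n^{o(1)})\quad\text{if }v\le\sqrt n. \tag{20}$$

We next show that (19) is sharp for $\omega=1$ and $\sigma'=\sigma$. A uniformly chosen $a$-set contains prescribed disjoint sets of sizes $s_1,s_2,\dots$ with probability at most $\prod_i(a)_{s_i}/(n)_{s_i}$. An $a$-set $S$ which is not a class of $\sigma$ meets each class in at most $a-1$ vertices. Summing over its possible intersections of size at least two, we obtain
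$$\sum_{S\notin\sigma}\mathbb P(S\text{ is stable}\mid\sigma)\le\mu_a\exp\Big(k\sum_{s=2}^{a-1}\tau_s\Big)=(1+n^{-1+o(1)})\mu_a .$$
Each summand is at most $q^{a-1}$. Harris's inequality now gives
$$\mathbb E[e^{-\tilde Y}\mid\sigma]\ge e^{\lambda\mu_a-\lambda k_a}\prod_{S\notin\sigma}\Big(1-(1-e^{-\lambda})\,\mathbb P(S\text{ is stable}\mid\sigma)\Big)\ge\exp(-L/2-n^{o(1)}), \tag{21}$$
since $(1-e^{-\lambda})\mu_a=\lambda\mu_a-L/2+o(1)$.

Applying (19) with $\sigma'=\sigma$ and $\omega=1\pm n^{-1/4}$, we get
$$\mathbb E\big[e^{-\tilde Y}\mathbf 1_{|\tilde Y|>D}\mid\sigma\big]\le\exp(-L/2-n^{\varepsilon/10}+n^{o(1)}).$$
This is negligible compared with (21). The variable $\tilde Y$ takes at most $n^2$ values in $[-D,D]$. So one of them, $y_0$, satisfies $\rho\ge\exp(y_0-L/2-n^{o(1)})$. This proves the first assertion. The second follows from (19) with $\omega=1$, and the third from (20). ■

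**Proposition 3** *Let $\mathcal K$ be a fixed good family. Whp at least $E_0e^{-L/2-2D}$ elements of $\Omega$ have at most $D$ monochromatic edges in $G(n,p)$.*

**Proof.** If $\tilde Y=y_0$, let $Z$ be the number of proper elements of $\Omega$, and let $Z'$ be the number of ordered pairs of them with $v>\sqrt n$. Otherwise put $Z=Z'=0$. Then $\mathbb EZ=\rho E_0\ge e^D$ by (13). Proposition 2 and Lemma 5 give
$$\mathbb E(Z^2-Z')\le(\mathbb EZ)^2\exp(n^{o(1)}),$$
$$\frac{\mathbb EZ'}{(\mathbb EZ)^2}\le\frac{\exp(-\delta_0\sqrt n+n^{o(1)})}\rho+\frac{\exp(n^{1/5+o(1)})}{\mathbb EZ}=o(n^{-2}).$$

Let $\mathcal A$ be the set of graphs for which $Z\ge\mathbb EZ/2$ and $Z'\le Z^2/n^2$. Outside $\mathcal A$ we have $Z\le\mathbb EZ/2+n\sqrt{Z'}$, so $\mathbb E[Z\mathbf 1_{\mathcal A}]\ge\mathbb EZ/4$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal A)\ge\exp(-n^{o(1)})$.

For $g\in\mathcal A$, let $\mathbf m_g$ be the average of the incidence vectors of $F(\sigma)$ over the elements $\sigma\in\Omega$ which are proper in $g$. Its squared norm is the average of $|F(\sigma)\cap F(\sigma')|$ over pairs of such elements. Hence $\|\mathbf m_g\|^2\le a\sqrt n+1$.

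Identify a graph with the incidence vector of its edges, and consider
$$\Psi(\mathbf x)=\min_{g\in\mathcal A}\langle\mathbf x,\mathbf m_g\rangle .$$
This function is concave, has Lipschitz constant at most $n^{1/4+o(1)}$, and vanishes on $\mathcal A$. By Talagrand's inequality, its median is at most $n^{1/4+o(1)}$. By the same inequality, whp $G=G(n,p)$ satisfies $\Psi(G)\le D/2$.

In that event, there is a $g\in\mathcal A$ whose proper partitions have on average at most $D/2$ monochromatic edges in $G$. At least half of them have at most $D$. Their number is at least $\rho E_0/4\ge E_0e^{-L/2-2D}$. ■

### 6.2 An upper bound

**Proposition 4** *Let $\mathcal K$ be a fixed good family. Fix a set of $m\ge n-2\alpha\mu$ vertices and any profile $(k_u)$ on it, and let $E_1$ be the expectation (7). For $d,d'\ge0$, let $N$ count the partitions $\sigma$ of this set, with this profile, that have at most $d$ monochromatic edges in $G(n,p)-\mathcal K$ and satisfy $|F(\sigma)\cap F(\mathcal K)|\ge d'$. Then*
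$$\mathbb E\big[N\mathbf 1_{\tilde Y\le D}\big]\le E_1\exp\Big(\frac L2-\lambda k_a+2D+3d\ln n-\frac{d'}{2a^2}\Big),$$
*where $\tilde Y$ is evaluated before the edges of $F(\mathcal K)$ are deleted.*

**Proof.** Put $U(\sigma)=|F(\sigma)\cap F(\mathcal K)|$. We first show that, for a uniformly chosen $\sigma$,
$$\mathbb E\big(be^{1/a^2}\big)^{U(\sigma)}\le\exp(n^{o(1)}). \tag{22}$$
Prescribe the intersections of size at least two between classes of $\sigma$ and members of $\mathcal K$. The forest structure allows us to order them so that each meets the union of its predecessors in at most one vertex. Expose the positions of their vertices in this order. At most $2\alpha\mu$ positions are ever exposed. So a prescribed set of size $s$ falls into a single class with conditional probability at most
$$\frac{(a-1)_{s-1}}{(n-4\alpha\mu)^{s-1}}\le2n\frac{(a)_s}{(n)_s}.$$
Its weight in (22) is at most $e\,b^{\binom s2}$, and there are at most $2\mu\binom\alpha s$ candidate sets. The expectation is therefore at most $\exp(4e\mu n\sum_{s=2}^a\tau_s)$, and (3) gives (22).

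Now fix $\sigma$ and a set $F_0$ of at most $d$ pairs. There are at most $n^{2d}$ choices of $F_0$. The probability that $G(n,p)$ has no edge in $F(\sigma)\setminus(F(\mathcal K)\cup F_0)$ is at most $q^{|F(\sigma)|}b^{U(\sigma)+d}$. On this event, $Y\ge k_a-U(\sigma)-d+Y_{F(\sigma)}$. Using $\mathbf 1_{\tilde Y\le D}\le e^{D-\tilde Y}$ and (18), we bound the contribution of $\sigma$ by
$$q^{|F(\sigma)|}\,n^{3d}\,(be^\lambda)^{U(\sigma)}\exp(L/2-\lambda k_a+D+n^{o(1)}).$$
Since $\lambda\le1/(2a^2)$, the result follows from (22) by summing over the partitions with $U(\sigma)\ge d'$. ■

## 7 Proof of the limit law

Let $\mathcal K'$ and $\mathcal K''$ be copies of $\mathcal K$, with $H,\mathcal K,\mathcal K',\mathcal K''$ independent. Put
$$G=H-\mathcal K,\qquad G'=H-\mathcal K',\qquad G''=H-\mathcal K''.$$
By Proposition 1, each of these graphs may be treated as $G(n,p)$ in a statement which holds whp. The graph $G'$ is independent of $\mathcal K$, and $G''$ is independent of $(\mathcal K,\mathcal K')$.

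**Proposition 5** *Whp $\chi^*-D\le\chi(G)\le\chi^*+2a^4D$.*

**Proof.** *Lower bound.* Whp $\mathcal K$ is good and is the family of all stable $\alpha$-sets of $G$. In that case $G$ has no larger stable set. Let $K=\lfloor\chi^*-D\rfloor$. If $\chi(G)\le K$, there is a coloring with exactly $K$ classes. It consists of a matching $M$ of $\mathcal K$ and a partition of the other vertices into $K-|M|$ classes. This partition is also proper in the subgraph $G''-\mathcal K$ of $G$.

Condition on a good $\mathcal K$ and apply Proposition 4 to $G''$, with $d=d'=0$. When we sum over profiles, the Poisson product in (7), weighted by $e^{-\lambda k_a}$, contributes at most
$$\exp\big(-(1-e^{-\lambda})\bar k_a\big)=e^{-L+o(1)}.$$
Hence such a matching and partition exist with probability at most
$$o(1)+\sum_M\exp\big(\Phi(n-\alpha|M|,K-|M|)-L/2+3D\big).$$
By (11), the sum is at most
$$e^{-\beta D+3D}\sum_M\frac{z^{|M|}}W\exp\Big(O\Big(\frac{\alpha^2(|M|-j_0)^2}n\Big)\Big).$$
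The last sum is $O(1)$, by (12), the bound $|J-j_0|\le\sqrt\mu\ln n$, and $\alpha^2\mu\ln^2n=o(n)$. Since $\beta\to\infty$, the probability tends to zero.

*Upper bound.* Whp $\mathcal K$ and $\mathcal K'$ are good. Construct $\Omega$ from $\mathcal K$. By Proposition 3, whp at least $E_0e^{-L/2-2D}$ elements of $\Omega$ have at most $D$ monochromatic edges in $G'$. They also have at most $D$ monochromatic edges in the subgraph $G''-\mathcal K'$ of $G'$.

Apply Proposition 4 to $G''$ and $\mathcal K'$, with $d=D$ and $d'=a^4D$, and sum over the ground sets occurring in $\Omega$. As $\lambda k_a=L+o(1)$, the resulting bound is
$$E_0\exp\big(-L/2+2D+3D\ln n-a^2D/2+o(1)\big)=o\big(E_0e^{-L/2-2D}\big).$$
By Markov's inequality, whp one of the partitions $\sigma$ found above satisfies $|F(\sigma)\cap F(\mathcal K')|<a^4D$.

This partition has at most $D+a^4D$ monochromatic edges in $H$, and hence in $G$. The members of its matching are stable in $G$. Together with $\sigma$, they divide $V$ into $\lceil\chi^*+D\rceil$ classes. Giving a new color to one end of each monochromatic edge yields a coloring with at most $\chi^*+2a^4D$ colors. ■

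**Proof of Theorem 1.** By Proposition 1, we may work with $G=H-\mathcal K$ and $X=|\mathcal K|$. Lemma 1, Chebyshev's inequality and (10) show that whp
$$|\chi^*-f+\kappa(X-\mu)|\le n^{-2\varepsilon/5}\sqrt\mu .$$
Since $\sqrt\mu\ge n^{1/4+\varepsilon/2}$, we also have $2a^4D\le n^{-2\varepsilon/5+o(1)}\sqrt\mu$. Proposition 5 now gives the first assertion, and (6) gives $\kappa\sim(1-\theta)/\alpha$.

Finally, $|\mathcal K|$ is binomial, with mean $\mu\to\infty$ and success probability $\pi\to0$. Thus $(\mu-X)/\sqrt\mu$ converges in distribution to $\mathcal N$. The error in the first assertion is $o(\kappa\sqrt\mu)$, so the joint convergence follows. ■

## 8 Conclusion

For fixed $p\le1-e^{-2}$ and $n$ satisfying (1), the optimal value of the stable set formulations of graph coloring on $G(n,p)$ is asymptotically normal. To first order, its fluctuations depend only on the number of columns of maximum size, and each additional such column saves $(1+o(1))(1-\theta)/\alpha$ colors.

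The case $\theta\le1/2$ is not settled here. For $\theta<1/2$, the stable sets of size $\alpha-1$ are expected to dominate, with fluctuations of order $\sqrt L/\beta$, and the error introduced by Talagrand's inequality in Proposition 3 exceeds this scale. The boundary case $\theta\to1$ and the convergence of the variance also require further arguments.
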